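# Hardness of improving condition number bounds for the Moore-Penrose inverse and the least squares problem involving rank three and banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad and Khatun bounded from above the mixed condition number (MCN) and the componentwise condition number (CCN) of the Moore-Penrose (M-P) inverse and of the minimum norm least squares (MNLS) solution under rank-preserving perturbations. This paper shows that, for entrywise relative perturbations, their bounds are optimal in the worst case among bounds computable in polynomial time, unless P = NP. The optimality holds up to a factor arbitrarily close to 1 for the MCN, and up to an absolute constant for the CCN. For rational matrices of rank three, it is $\exists\mathbb R$-hard to tell whether the MCN of the M-P inverse is nearly 1, its least possible value, or nearly equal to their bound, even when that bound is exponentially large. For rank at most two, the condition numbers can be computed exactly by linear programming. For the MCN, the same gap is NP-hard for banded matrices of a fixed bandwidth. Hence the structured MCN of quasiseparable matrices of some fixed order is NP-hard to approximate.

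**Keywords.** Condition number; Moore-Penrose inverse; least squares; rank-preserving perturbation; quasiseparable matrices; computational complexity.

## 1. Introduction

A condition number (CN) describes the largest first-order effect of data errors on a solution [10]. For sparse or badly scaled data, it is natural to measure the error in each entry relative to that entry [11, 15]. Measuring the output by a norm then gives the MCN, and measuring it entry by entry gives the CCN.

For the M-P inverse $M^\dagger$ and the MNLS solution $\mathbf x=M^\dagger b$, Cucker, Diao and Wei [5] found both CNs explicitly when $M$ has full column rank. At a rank deficient matrix, $M^\dagger$ is discontinuous, so the perturbations must be restricted. Wei, Xu, Qiao and Diao [17] restricted their ranges. Ahmad and Khatun [2] required only that the rank be preserved. Their framework covers parameterized matrices, including Cauchy-Vandermonde and $\{1,1\}$-quasiseparable (QS) matrices. It gives exact formulas for full column rank, but only upper bounds for deficient rank. We ask how far such bounds can be improved.

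The closest lower bounds known to us concern other questions. The componentwise distance to singularity [9] and exact solution bounds for interval linear systems [12] are NP-hard to compute. Both involve perturbations of finite size, whereas the CNs of a nonsingular system have closed formulas. Demmel, Diament and Malajovich [6] compared condition estimation with testing a matrix product, a task that takes polynomial time.

Our proofs borrow several ideas from geometry. Rank three matrices with a given zero pattern describe point-line configurations [4], whose incidence-preserving motions are studied in [3]. Encoding arithmetic by incidences goes back to von Staudt and underlies the theorems of Mnëv [8] and Shor [14]. Abbott [1] and Schaefer [13] used isolated zeros of polynomial systems to prove that rigidity of linkages is hard to decide. The new step here converts the existence of a motion into near equality in the bound of [2], and its absence into almost perfect conditioning.

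The main contributions are the following.

- For rank three and any fixed $\delta>0$, it is $\exists\mathbb R$-hard, hence NP-hard, to distinguish an MCN of at most $1+\delta$ from one of at least $1-\delta$ times the bound of [2]. For the MNLS solution, $1+\delta$ becomes $2+\delta$. The values 1 and 2 are the least possible. For the CCNs, the result holds up to absolute constants.
- For rank three and any $\eta>0$, approximating any of the four CNs within a factor $2^{s^{1-\eta}}$ is $\exists\mathbb R$-hard, where $s$ is the input length.
- For rank at most two, and for matrices without zero entries, all four CNs are computable in polynomial time.
- The MCN results hold, with NP-hardness, for matrices of a fixed bandwidth. The inapproximability extends to the structured MCN for QS representations of a fixed order.

No hardness is claimed for the Cauchy-Vandermonde or $\{1,1\}$-QS parameterizations.

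Section 2 collects the preliminaries. Section 3 treats the tractable cases. Sections 4 and 5 prove the lower bounds for rank three and for banded matrices. Section 6 concludes.

## 2. Notation and preliminaries

Absolute values, inequalities and quotients of matrices are entrywise, and a zero denominator is replaced by 1. We write $\|M\|_{\max}=\max|m_{ij}|$, $\mathbf E_M=I-MM^\dagger$ and $\mathbf F_M=I-M^\dagger M$. The $k$-th unit vector is $e_k$, and $\|\cdot\|$ is the Euclidean or spectral norm. The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute.

**Definition 2.1** ([2]). Let $M\ne0$. Call $\Delta M$ *$\varepsilon$-admissible* if $|\Delta M|\le\varepsilon|M|$ and $\operatorname{rank}(M+\Delta M)=\operatorname{rank}(M)$. With suprema over such $\Delta M$, set

$$
\mathscr M(M)=\lim_{\varepsilon\to0}\sup\frac{\|(M+\Delta M)^\dagger-M^\dagger\|_{\max}}{\varepsilon\|M^\dagger\|_{\max}},\qquad
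\mathscr C(M)=\lim_{\varepsilon\to0}\sup\frac1\varepsilon\left\|\frac{(M+\Delta M)^\dagger-M^\dagger}{M^\dagger}\right\|_{\max}.
$$

The CNs $\mathscr M(M,b)$ and $\mathscr C(M,b)$ of $\mathbf x=M^\dagger b\neq0$ are defined likewise, allowing also $|\Delta b|\le\varepsilon|b|$.

Thus zero entries stay zero, as in the proofs of [2]. The limits exist because the suprema are semialgebraic functions of $\varepsilon$, bounded near 0. We need the least squares bounds only for unit vectors $b$.

**Proposition 2.2** ([2, Corollary 3.7 and Section 3.2]). *Let*

$$
\mathcal X(M)=|M^\dagger||M||M^\dagger|+|M^\dagger M^{\dagger\top}||M^\top||\mathbf E_M|+|\mathbf F_M||M^\top||M^{\dagger\top}M^\dagger|.
$$

*Then*

$$
\mathscr M(M)\le\tilde{\mathscr M}(M):=\frac{\|\mathcal X(M)\|_{\max}}{\|M^\dagger\|_{\max}},\qquad
\mathscr C(M)\le\tilde{\mathscr C}(M):=\left\|\frac{\mathcal X(M)}{M^\dagger}\right\|_{\max}.
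$$

*For $b=e_k$, upper bounds $\tilde{\mathscr M}(M,b)$ and $\tilde{\mathscr C}(M,b)$ are obtained by replacing $M^\dagger$ with $\mathbf x$ and $\mathcal X(M)$ with $\mathcal X(M)e_k+|\mathbf x|$ in these two quotients.*

Let $\mathcal T(M)$ be the compact set of all limits of $\Delta M_k/\varepsilon_k$, where $\varepsilon_k\to0$ and $\Delta M_k$ is $\varepsilon_k$-admissible. For a smooth function $f$ of $M$, we write $\mathrm df$ for its derivative in a direction $Z\in\mathcal T(M)$. The first-order expansion at constant rank [16] reads

$$
\mathrm dM^\dagger=-M^\dagger ZM^\dagger+M^\dagger M^{\dagger\top}Z^\top\mathbf E_M+\mathbf F_MZ^\top M^{\dagger\top}M^\dagger .
$$

**Lemma 2.3.** *We have*

$$
\mathscr M(M)=\max_{Z\in\mathcal T(M)}\frac{\|\mathrm dM^\dagger\|_{\max}}{\|M^\dagger\|_{\max}},\qquad
\mathscr C(M)=\max_{Z\in\mathcal T(M)}\left\|\frac{\mathrm dM^\dagger}{M^\dagger}\right\|_{\max}.
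$$

*The same formulas hold for $\mathbf x$, with $\mathrm d\mathbf x=(\mathrm dM^\dagger)b+M^\dagger b'$ and a further maximum over $|b'|\le|b|$.*

*Moreover, let $M(t)$ be a smooth curve of constant rank with $M(0)=M$ that vanishes wherever $M$ does. If $|\dot M(0)|\le\gamma|M|$ with $\gamma>0$, then $\dot M(0)/\gamma\in\mathcal T(M)$.*

*Proof.* The quotients $\Delta M/\varepsilon$ are bounded, so the formulas follow from the expansion by passing to subsequences. For the last claim, $M(t)-M$ is $(\gamma+o(1))t$-admissible. ∎

Taking $Z=-M$ and $b'=b$ shows that $\mathscr M(M)\ge1$ and $\mathscr M(M,b)\ge2$ always hold.

The next lemma lets rows and columns constrain the perturbations while contributing almost nothing to $M^\dagger$. Suppose $G\in\mathbb R^{m\times n}$ has rank $r$ and a nonsingular leading $r\times r$ block $A$. Then $G=UAV$, where

$$
U=G(:,1{:}r)A^{-1}=\begin{bmatrix}I\\U_0\end{bmatrix},\qquad V=A^{-1}G(1{:}r,:)=\begin{bmatrix}I&V_0\end{bmatrix}.
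$$

For $0<\tau\le1$, put $D=\operatorname{diag}(I_r,\tau I_{m-r})$, $D'=\operatorname{diag}(I_r,\tau I_{n-r})$ and $M=DGD'$. For $\tau\ge0$, put

$$
H_\tau=V^\top(I+\tau^2V_0V_0^\top)^{-1}A^{-1}(I+\tau^2U_0^\top U_0)^{-1}U^\top .
$$

**Lemma 2.4.** *We have $\mathcal T(M)=D\,\mathcal T(G)D'$ and $M^\dagger=D'H_\tau D$. Let $\Gamma\ge2$ bound $m$, $n$, $\|G\|_{\max}$ and $\|A^{-1}\|_{\max}$. For every direction in $\mathcal T(G)$, each of the following matrices has norm at most $\tau\Gamma^{O(1)}$:*

$$
H_\tau-H_0,\qquad \mathrm dH_\tau-\mathrm dH_0,\qquad M^\dagger-(A^{-1}\oplus0),
$$

$$
\mathrm dM^\dagger-(\mathrm dA^{-1}\oplus0),\qquad \mathcal X(M)-(|A^{-1}||A||A^{-1}|\oplus0).
$$

*Proof.* Diagonal scaling preserves admissibility. The formula for $M^\dagger$ comes from the full rank factorization $M=(DU)A(VD')$, and it also holds at all nearby matrices of rank $r$.

The matrices $A^{-1},U,V$ and their derivatives have norm $\Gamma^{O(1)}$. For positive semidefinite $S$, the matrix $(I+\tau^2S)^{-1}$ differs from $I$ by at most $\tau^2\|S\|$, and its derivative has norm at most $\tau^2\|\mathrm dS\|$. This gives the first four estimates.

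Up to errors of the same size, $M$ equals $A\oplus0$, while $\mathbf E_M$ and $\mathbf F_M$ equal $0\oplus I$. With these values the last two terms of $\mathcal X(M)$ vanish. ∎

**Example 2.5.** For $\theta>0$, take the rank two matrix

$$
G=\begin{bmatrix}1&1&0\\1&1+\theta&\theta\\0&1&1\end{bmatrix}.
$$

Admissible perturbations preserve the identity $\det A=g_{11}g_{23}g_{32}/g_{33}$. Hence $|\mathrm dA^{-1}|\le5|A^{-1}|$. As $\tau\to0$, Lemma 2.4 gives $\mathscr M(M)\le5+o(1)$, whereas $\tilde{\mathscr M}(M)\ge4/\theta-o(1)$. So the bound can overestimate by any factor.

We next specify the problem from which we reduce. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial systems. It contains NP.

**Definition 2.6.** An *elementary system of size $N$* is a list of $N$ equations in $\xi_0=0,\xi_1,\dots,\xi_N$, each of the form $\xi_c=\xi_a-\xi_b$ or $\xi_c=-\xi_a^2$.

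- It is *locked* if $\xi_1=0$ in every real solution.
- It is *free* if it has a polynomial curve of solutions with $\xi(0)=0$, $\dot\xi_1(0)=1$ and $|\dot\xi_k(0)|\le2^N$ for all $k$.
- Its *width* is the largest number of variables that occur both before and after some cut of the list.

**Lemma 2.7.** *Distinguishing free from locked systems is $\exists\mathbb R$-hard. It is NP-hard for systems of width at most an absolute constant $w_0$.*

*Proof.* Deciding whether homogeneous integer polynomials of degree four in $y_1,\dots,y_k$ have a nonzero common real zero is $\exists\mathbb R$-complete [13, Corollary 3.10]. Add the polynomial $\xi_1^2-\sum y_i^2$.

Evaluate a nonzero multiple of each polynomial by the two allowed operations, using binary expansions of the coefficients and $2ab=(a+b)^2-a^2-b^2$. Equate each result to $\xi_0-\xi_0$, and pad the list with trivial equations.

If there is no nonzero common zero, the system is locked. If $y^*$ is a common zero of norm one, then $(\xi_1,y)=t(1,y^*)$ extends to a polynomial curve of solutions. Each operation at most doubles the largest initial velocity, so the system is free.

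For the second claim, start from an instance $a_1,\dots,a_k$ of the NP-complete problem Partition [7]. Use the equations $y_i^2=\xi_1^2$ and $\sum a_iy_i=0$. Treat one index $i$ at a time, compute $a_iy_i$ by Horner's rule in base two, and keep a running sum. Only boundedly many variables are in use at any time. ∎

## 3. MCN and CCN for matrices of rank at most two

The overestimate in Example 2.5 can be removed efficiently, as the following theorem shows.

**Theorem 3.1.** *If $M\ne0$ has rank at most two, or has no zero entry, then*

$$
\mathcal T(M)=\{Z:\ |Z|\le|M|,\ \mathbf E_MZ\mathbf F_M=0\}.
$$

*For rational data, the four CNs can then be computed exactly in polynomial time.*

*Proof.* The equation $\mathbf E_MZ\mathbf F_M=0$ defines the tangent space at $M$ to the manifold of matrices of the same rank. This gives one inclusion. If $M$ has no zero entry, Lemma 2.3 gives the other.

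Otherwise, delete the zero rows and columns. This settles rank one. In rank two, write $M=LP$ with inner dimension two. Polar coordinates for the rows of $L$ and the columns of $P$ give

$$
m_{ij}=\alpha_i\beta_j\cos(\varphi_i-\psi_j),\qquad \alpha_i,\beta_j>0 .
$$

Every tangent vector has the form $Z=\dot LP+L\dot P$, so it comes from velocities of these coordinates. Move the coordinates linearly with those velocities. If $m_{ij}=0$, then $z_{ij}=0$ forces $\dot\varphi_i=\dot\psi_j$, and the entry remains zero. Lemma 2.3 now gives $Z\in\mathcal T(M)$.

Finally, each entry of $\mathrm dM^\dagger$ or $\mathrm d\mathbf x$ is linear in $(Z,b')$. Maximizing its modulus is a rational linear programming problem. ∎

## 4. Matrices of rank three

Fix an elementary system of size $N$ and an integer $R\ge2$. Put $K=12N+2$, $\rho_0=1/2$ and $\rho_{k+1}=\rho_k^2/2$. Let $\rho=\rho_q$ be the first term with

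$$
\rho\le(c_1RN2^N)^{-1},\tag{1}
$$

where $c_1$ is a sufficiently large absolute constant. We encode the system first by ratios and then by incidences.

### 4.1. Encoding by ratios

The *nodes* are the integers $0,\dots,K$, the numbers $\rho_0,\dots,\rho_{q+1}$, and the numbers $k\rho$ for integers $|k|\le3$. Odd integers are *mobile*, and all other nodes are *fixed*. A mobile node is at distance at least $1/2$ from every other node.

Each mobile node $j$ receives a label $\lambda(j)$, starting with $\lambda(1)=1$. The $i$-th equation owns the six nodes $j,j+2,\dots,j+10$, where $j=12i-9$. Their labels are

$$
(0,0,c,b,b,a)\ \text{ for }\ \xi_c=\xi_a-\xi_b,\qquad (0,0,a,a,0,c)\ \text{ for }\ \xi_c=-\xi_a^2 .
$$

Attach an unknown $z_\nu$ to each node $\nu$. The *relation* $(\nu_1,\nu_2,\nu_3)\sim(\mu_1,\mu_2,\mu_3)$ stands for

$$
(z_{\nu_2}-z_{\nu_1})(z_{\mu_3}-z_{\mu_2})=(z_{\nu_3}-z_{\nu_2})(z_{\mu_2}-z_{\mu_1}).
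$$

We impose the following relations, all of which hold at $z_\nu=\nu$.

- **(R0)** $(0,2,\nu)\sim(0,2,\nu)$ for each node $\nu\ne0,2$.
- **(R1)** $(j,j+2,j+4)\sim(4,2,0)$ for even $j$ with $0\le j\le K-4$.
- **(R2)** $(0,\rho_0,2)\sim(0,2,8)$; $(0,\rho_{k+1},\rho_k)\sim(0,\rho_k,2)$ for $0\le k\le q$; and $(k\rho,(k+1)\rho,(k+2)\rho)\sim(0,2,4)$ for $-3\le k\le1$.
- **(R3)** $(j-1,j,j+1)\sim(0,2,4)$ if $\lambda(j)=0$; and $(j-1,j,j+1)\sim(j'-1,j',j'+1)$ if $j'<j$ is the first node with the nonzero label $\lambda(j)$.
- **(R4)** $(j,j+2,j+4)\sim(j+6,j+8,j+10)$ for $j=12i-9$, $1\le i\le N$.

The relations (R0) are vacuous here. Their role appears in Lemma 4.2.

**Lemma 4.1.** *Let each $z_\nu$ be close to $\nu$, with $z_0=0$ and $z_2=2$. The relations hold if and only if $z_\nu=\nu$ at all fixed nodes and $z_j=j+2\xi_{\lambda(j)}$ at all mobile nodes, for a solution $\xi$ of the system.*

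*Proof.* The first relation in (R1) gives $z_4=4$. The rest of (R1), followed by (R2), determines the other fixed nodes one at a time. Then (R3) says that $(z_j-j)/2$ depends only on $\lambda(j)$ and vanishes for the label 0. Call this value $\xi_{\lambda(j)}$. Now (R4) reads $1+\xi_c=1+\xi_a-\xi_b$ or $1+\xi_c=(1+\xi_a)(1-\xi_a)$. ∎

### 4.2. Encoding by incidences

Points of the projective plane are columns $(X,Y,W)^\top$, and $(X,Y)$ abbreviates $(X,Y,1)^\top$. Lines are rows. Unless stated otherwise, the line $Y=sX+h$ is represented by $(-s,1,-h)$. The configuration has three parts.

**The frame.** It consists of the line $\ell_\infty=(0,0,1)$, the point $Q=(0,1,0)^\top$, and, for each node $\nu$, the *vertical* $(1,0,-\nu)$ and the *direction* $S_\nu=(1,\nu-1,0)^\top$.

**The triangles.** Prescribe distinct abscissas $X_i$ for three vertices, and distinct slopes $s_i$ for the opposite sides. Adding the changes in height along the sides shows that such a triangle exists exactly when

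$$
(X_2-X_1)(s_3-s_2)=(X_3-X_2)(s_2-s_1).\tag{2}
$$

Number the relations $g=1,2,\dots$. For the $g$-th relation, include the vertices and sides of the triangle with $X_i=\nu_i$ and $s_i=\mu_i-1$ whose first vertex has height $10K^2g$.

**The probe.** It consists of the following objects.

- The points $P_0=(0,0)$ and $C_\pm=(2,\pm2)$, and the two lines $P_0C_\pm$.
- For $\sigma\in\{\pm\rho,\pm2\rho,\pm3\rho\}$, the lines of slope $\sigma-1$ through $C_+$ and through $C_-$, with their respective points $(4,2\sigma)$ and $(0,-2\sigma)$.
- The line of slope $\rho_{q+1}-1$ through $C_+$, with its point $(4,\rho^2)$.
- The three *core lines* in the following table.

| Core line | Points that it joins |
|---|---|
| $\ell_1=(4,\ 2/\rho,\ -4)$ | $(0,2\rho)$ and $(4,-6\rho)$ |
| $\ell_2=(4,\ -2/\rho,\ -8)$ | $(0,-4\rho)$ and $(4,4\rho)$ |
| $\ell_3=(2,\ 1/\rho,\ -6)$ | $(0,6\rho)$ and $(4,-2\rho)$ |

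All abscissas lie in $[-1,K]$, and all slopes have modulus at most $K$. Over this interval, the sides of the $g$-th triangle stay within $4K^2$ of height $10K^2g$, and the probe stays within $4K^2$ of height 0. These groups therefore occupy horizontal strips at least $2K^2$ apart.

The *core points* are $p_1=S_1$, $p_2=P_0$ and $p_3=(4,\rho^2)$. Let $G=[\ell p]$ have a row for each line $\ell$ and a column for each point $p$, with the core objects first. It has rank three and leading block

$$
A=\begin{bmatrix}4&-4&12+2\rho\\4&-8&8-2\rho\\2&-6&2+\rho\end{bmatrix}=BC,\qquad
B=\begin{bmatrix}4&2&-4\\4&-2&-8\\2&1&-6\end{bmatrix},\quad
C=\begin{bmatrix}1&0&4\\0&0&\rho\\0&1&1\end{bmatrix}.
$$

Put $u=(1,-2,2)^\top$ and $v=(-4,-1,1)^\top$. Since $u^\top B=8e_2^\top$ and $C^{-1}=ve_2^\top/\rho+O(1)$,

$$
A^{-1}=\frac{vu^\top}{8\rho}+O(1),\qquad |u|^\top|A||v|=128+O(\rho).\tag{3}
$$

The next two lemmas describe how $A$ can change.

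**Lemma 4.2.** *Suppose the system is locked. Any sufficiently close configuration with the same incidences has core block $D_1AD_2$, with $D_1,D_2$ diagonal. Consequently, $|\mathrm dA^{-1}|\le|A^{-1}|$ in every direction of $\mathcal T(G)$.*

*Proof.* The points $S_0,S_2,C_+,C_-$ are in general position. Return them to their original places by a projective transformation close to the identity. This does not change the products $\ell p$.

Taking joins and intersections shows that the following are then also in place: $\ell_\infty$, the vertical 2, the point $Q$, the lines $P_0C_\pm$, the point $P_0$, and the vertical 0.

The verticals therefore have equations $X=z_\nu$, and the directions have slopes $z'_\nu-1$, where $z_0=z_0'=0$ and $z_2=z_2'=2$. By (2), the triangles of (R0) give $z'_\nu=z_\nu$. The other triangles give (R1)–(R4).

Lemma 4.1 yields $z_\nu=\nu$ for all fixed nodes and for $\nu=1$. Further joins and intersections put the whole probe in place. Each core vector has thus changed only by a scalar, which proves the first claim.

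An admissible perturbation of $G$ factors through its core block, so it comes from such a nearby configuration. Its core block $A'$ satisfies

$$
(A'^{-1})_{ji}=(A^{-1})_{ji}\,a_{ij}/a'_{ij},
$$

because $A'=D_1AD_2$ and $A$ has no zero entry. The second claim follows from $|a'_{ij}/a_{ij}-1|\le\varepsilon$. ∎

**Lemma 4.3.** *Suppose the system is free. Then the configuration has a smooth motion that preserves every zero of $G$ and satisfies*

$$
|\dot G(0)|\le\bigl(1+O(N2^N\rho)\bigr)|G|,\qquad
\dot A(0)=\operatorname{diag}(1,-1,1)\,A\,\operatorname{diag}(1,-1,-1).
$$

*Proof.* Set $z_j(t)=j+2\xi_{\lambda(j)}(2\rho t)$ at mobile nodes and $z_\nu(t)=\nu$ at fixed nodes. Rebuild the frame and the triangles from these values, keeping the height of each first vertex. Leave the probe in place. Lemma 4.1 and (2) show that this is possible.

For the moment, normalize the core lines to the form $(-s,1,-h)$, which does not affect relative changes. Since $|\dot z_\nu(0)|\le2^{N+2}\rho$, every entry has initial derivative $O(N2^N\rho)$. Only four kinds of entries can depend on $t$.

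1. A vertical at a finite point, or a non-core line of finite slope at a direction, gives $z_\nu-z_\mu$. This is constant or initially has modulus at least $1/2$.
2. A side at a vertex of its own triangle gives zero identically, or a product of two differences of node values. The product is constant unless the relation contains a mobile node. In that case all its nodes are integers, so the initial modulus is at least 1.
3. A line and a point from different strips give a value of modulus at least $2K^2$.
4. A core line at $S_\nu$ gives $z_\nu-1\pm2\rho$. Unless $\nu=1$, this is constant or initially has modulus at least 1.

Hence all zeros persist. Every nonzero entry has relative velocity $O(N2^N\rho)$, except the three entries $\ell_kp_1$. Since $\dot z_1(0)=4\rho$, these have relative velocities $2\omega_k$, where $\omega=(1,-1,1)$.

Now multiply $\ell_k$ by $1-\omega_kt$. The relative velocity in row $k$ becomes $\omega_k$ at $p_1$, exactly $-\omega_k$ at $p_2$ and $p_3$, and $-\omega_k+O(N2^N\rho)$ elsewhere. ∎

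### 4.3. Lower bounds for the CNs

For the CCN we must exclude cancellation in the small entries of $M^\dagger$. Write $G=UAV$ as in Section 2. For $i,j\ge1$, let $U_i$ and $V_j$ denote the rows of $U$ and the columns of $V$.

**Lemma 4.4.** *For all $i,j$,*

$$
|(H_0)_{ji}|\asymp\|U_i\|\|V_j\|/\rho\gtrsim1/\rho .
$$

*If the system is locked, then $|\mathrm dH_0|\le O(1)|H_0|$ in every direction of $\mathcal T(G)$.*

*Proof.* We first show that

$$
|U_iu|\gtrsim\|U_i\|\gtrsim1,\qquad |v^\top V_j|\gtrsim\|V_j\|\gtrsim1.\tag{4}
$$

For core indices, $U_i$ and $V_j$ are coordinate vectors, and (4) is clear.

For another line $\ell=(\alpha,\beta,\gamma)$, we have $U_i=(\alpha,\rho\beta,\gamma)B^{-1}$. Since $B^{-1}u=(-11,18,-6)^\top/16$ and $\|\ell\|\ge1$, it suffices to check that $|11\alpha+6\gamma|\gtrsim\|\ell\|$.

- This is immediate for $\ell_\infty$.
- For a vertical, it holds because every node is at distance at least $1/6$ from $11/6$.
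- For a triangle side, $|\alpha|\le K$, $\beta=1$ and $|\gamma|\ge6K^2$.
- Each remaining line is within $O(\rho)$ of $(-1,1,0)$, $(1,1,0)$ or $(1,1,-4)$.

For a non-core point $(X,Y,W)^\top$, put $y=Y/\rho$. The construction gives $|y|\gtrsim1+|X|+|W|$. Therefore

$$
V_j=C^{-1}(X,y,W)^\top=\frac y\rho\,v+(X,W,0)^\top=\frac y\rho\bigl(v+O(\rho)\bigr).
$$

This proves (4). The first claim follows from (3) and $(H_0)_{ji}=V_j^\top A^{-1}U_i^\top$.

Now suppose the system is locked. The core rows of $U$ and core columns of $V$ are constant. For another column, $V_j=A^{-1}G(1{:}3,j)$ and $\|G(1{:}3,j)\|=O(|y|)$. Lemma 4.2 gives $\|\mathrm dV_j\|=O(|y|/\rho)=O(\|V_j\|)$.

Let $J$ index the columns $S_1,Q,P_0$. The identity $U_i=G(i,J)\,G(1{:}3,J)^{-1}$ holds at all nearby matrices of rank three. After multiplying the column $Q$ by $\rho$, the two submatrices are $(\alpha,\rho\beta,\gamma)$ and the constant matrix $B$. Their entries have relative derivatives of modulus at most one, so $\|\mathrm dU_i\|=O(\|U_i\|)$.

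The product rule now gives $|(\mathrm dH_0)_{ji}|=O(\|U_i\|\|V_j\|/\rho)$. ∎

We can now prove the main result.

**Theorem 4.5.** *There are an absolute constant $c_0$ and a polynomial-time algorithm with the following property. Given an elementary system of size $N$ and an integer $R\ge2$ in binary, it returns a rational matrix $M$ of rank three. The matrix has $O(N+\log\log R)$ rows and columns, and its entries have $O(N+\log R)$ bits. With $b=e_1$, all four bounds of Proposition 2.2 are at least $R$, and:*

*(a) If the system is locked, then*

$$
\mathscr M(M)\le1+\tfrac1R,\qquad \mathscr M(M,b)\le2+\tfrac1R,\qquad \mathscr C(M)\le c_0,\qquad\mathscr C(M,b)\le c_0 .
$$

*(b) If the system is free, then, both for $M$ and for $(M,b)$,*

$$
\mathscr M\ge\bigl(1-\tfrac1R\bigr)\tilde{\mathscr M},\qquad \mathscr C\ge\tilde{\mathscr C}/c_0 .
$$

*Proof.* Apply Lemma 2.4 to $G$, with $\Gamma=\rho^{-O(1)}$. Take $\tau$ to be a fixed power of $\rho$, so small that $\tau\|U_0\|$, $\tau\|V_0\|$ and all errors in that lemma are at most $\rho$. There are $O(N+q)$ points and lines, $\rho$ is a power of two, and $\log(1/\rho)=O(N+\log R)$. This gives the claims on size and running time.

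*Mixed CNs.* All entries of $u$ and $v$ are nonzero, so (3) gives, entrywise,

$$
|A^{-1}||A||A^{-1}|=\frac{16}\rho\bigl(1+O(\rho)\bigr)|A^{-1}| .
$$

Thus both mixed bounds equal $16/\rho+O(1)$, which exceeds $R$.

In the locked case, Lemmas 2.3, 2.4 and 4.2 give $\mathscr M(M)\le1+O(\rho)$ and $\mathscr M(M,b)\le2+O(\rho)$. The extra 1 comes from perturbing $b$.

In the free case, the motion of Lemma 4.3 has $u^\top\dot A(0)v=-128+O(\rho)$. Hence, entrywise,

$$
-A^{-1}\dot A(0)A^{-1}=\frac{16}\rho\bigl(1+O(\rho)\bigr)A^{-1}.
$$

By Lemmas 2.3 and 2.4, both mixed CNs are at least $(16/\rho)(1-O(N2^N\rho))$. The choice (1) proves the mixed statements.

*Componentwise CNs.* Let $\varphi$ be the vector of row norms of $DU$, and let $\psi$ be the vector of column norms of $VD'$. Both have norm $O(1)$. Lemmas 2.4 and 4.4 give

$$
|M^\dagger|\asymp\psi\varphi^\top/\rho .
$$

In particular, $M^\dagger$ has no zero entry. Each CCN is therefore at least the corresponding MCN, and likewise for the bounds.

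In the locked case, the same lemmas give $|\mathrm dH_\tau|\le O(1)|H_\tau|$. So $\mathscr C(M)=O(1)$ and $\mathscr C(M,b)\le\mathscr C(M)+1=O(1)$.

Finally, the factorization $M=(DU)A(VD')$ gives

$$
|M|\le O(1)\,\varphi\psi^\top,\qquad |\mathbf E_M|\le I+\varphi\varphi^\top,\qquad |\mathbf F_M|\le I+\psi\psi^\top,
$$

since the singular values of $DU$ and $VD'$ are at least one. Thus $\mathcal X(M)\le O(\rho^{-2})\,\psi\varphi^\top$, and both componentwise bounds are $O(1/\rho)$. In the free case the CCNs are $\gtrsim1/\rho$, which completes (b). ∎

The next corollary states what this means for improved bounds.

**Corollary 4.6.** *(i) Suppose $\mathrm P\ne\exists\mathbb R$, which holds if $\mathrm P\neq\mathrm{NP}$. Let $\mathscr B$ be a rational-valued function, computable in polynomial time, with $\mathscr B(M)\ge\mathscr M(M)$ for all rational $M$ of rank three. Then for every integer $R\ge2$ some such $M$ satisfies*

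$$
\mathscr M(M)\le1+\tfrac1R,\qquad \tilde{\mathscr M}(M)\ge R,\qquad \mathscr B(M)\ge\bigl(1-\tfrac1R\bigr)\tilde{\mathscr M}(M).
$$

*The same holds for the other three CNs, with the constants of Theorem 4.5.*

*(ii) For each $\eta>0$, approximating any of the four CNs within a factor $2^{s^{1-\eta}}$ on rank three inputs of length $s$ is $\exists\mathbb R$-hard.*

*Proof.* If (i) failed for some $R$, the polynomial-time test $\mathscr B(M)\ge(1-1/R)\tilde{\mathscr M}(M)$ would distinguish free from locked systems. This contradicts Lemma 2.7. The other CNs are treated identically.

For (ii), fix an integer $k>2/\eta$ and take $R=2^{N^k}$. For large $N$, the input length is $s=O(N^{k+2})$. The CNs in the two cases differ by a factor $\gtrsim R$, which then exceeds $(2^{s^{1-\eta}})^2$. ∎

## 5. Banded and quasiseparable matrices

The matrices of Section 4 are dense. We now spread the same configuration along a band, at the cost of increasing the rank.

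**Theorem 5.1.** *There is an absolute constant $w$ with the following property. For systems of width at most $w_0$, the conclusions of Theorem 4.5 on size and on the mixed CNs hold with a square rank deficient matrix $M$ of bandwidth at most $w$ and a unit vector $b=e_k$. Hence Corollary 4.6 holds for the mixed CNs of such matrices, with NP in place of $\exists\mathbb R$.*

*Proof.* **Windows.** Call the following objects *permanent*: $\ell_\infty$, $Q$, the probe, and the verticals and directions of the nodes $0,1,2,4,8,\rho_{q+1}$ and $k\rho$ with $|k|\le3$.

List first the relations that contain a non-integer node. Sort them by the largest index $k$ for which $\rho_k$ occurs, starting with those that contain no $\rho_k$. Then list the remaining relations by increasing largest node. Let $T$ be the total number of relations.

The *window* $\mathcal W_g$ consists of the permanent objects, the $g$-th triangle, and the vertical and direction of every node that occurs both at or before position $g$ and at or after it.

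Each window has bounded size. Indeed, the relations along the sequence $\rho_k$ involve only consecutive terms and permanent nodes. An integer relation with largest node $j$ involves only permanent nodes, nodes in $[j-10,j]$, and possibly the three nodes around the first occurrence of the label $\lambda(j-1)$. The width bounds the number of such triples in use at any position.

Each object belongs to an interval of windows. By the list of entries in the proof of Lemma 4.3, every incident point and line share a window.

Every line contains two points of the configuration, and every point lies on two lines. Choose two points on each line and add them to all windows containing that line. Each point still occupies an interval, because incident objects share a window. Then add to each window two *auxiliary* lines of the configuration through each of its points. The sizes remain bounded.

**The matrix.** Use $S_0,Q,P_0$ as a basis of $\mathbb R^3$. Its dual basis consists of the vertical 0, the line $P_0C_-$ and $\ell_\infty$. These six objects are permanent and do not move in Lemma 4.3. In this basis, every coordinate of a point or line is an entry of $G$.

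For a vector $a$ with three coordinates, let $a^{[g]}$ be its copy in the $g$-th block of $\mathbb R^{3T}$. Form matrices $L^*$ and $P^*$ by listing, for each $g$:

- in $L^*$, the rows $\ell^{[g]}$ for all lines $\ell\in\mathcal W_g$, and, if $g<T$, three *link rows* $(e_c^{[g]}-e_c^{[g+1]})^\top$ with $c=1,2,3$;
- in $P^*$, the columns $p^{[g]}$ for all points $p\in\mathcal W_g$, and the *double columns* $p^{[g]}+p^{[g+1]}$ for $p\in\mathcal W_g\cap\mathcal W_{g+1}$.

Both lists contain all coordinate vectors, so $G^*=L^*P^*$ has rank $3T$. Pad the groups with zero rows and columns to a common bounded size. Then $G^*$ is square, rank deficient and block tridiagonal.

Take as its core the rows $\ell_k^{[1]}$, the columns $p_k^{[1]}$, and the coordinate rows and columns of all blocks $g\ge2$. This submatrix is $A^*=A\oplus I$.

**The free case.** Every entry of $G^*$ is identically zero or, up to sign, an entry of $G$. The motion of Lemma 4.3 therefore induces a motion of $G^*$ that preserves rank and zeros. It has the same velocity bound, and its core has derivative $\dot A(0)\oplus0$.

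**The locked case.** In an admissible perturbation of $G^*$, the submatrix on all coordinate rows and columns remains diagonal. Factoring through it gives factors that are close to $L^*,P^*$ and have the same zero patterns.

Rescale the coordinates of the blocks $2,\dots,T$ in turn, so that every link row becomes a multiple of its original value. Orthogonality to the link rows then makes the two halves of each double column equal.

Within one block, all copies of a point lie on its two auxiliary lines, so they are proportional. The double columns identify these copies between consecutive blocks. Each original point thus determines one perturbed projective point.

All non-auxiliary copies of a line pass through its two chosen points, so they also agree. We obtain a nearby configuration with all the original incidences. By Lemma 4.2, the perturbed core is the direct sum of $D_1AD_2$ and a diagonal matrix. Hence $|\mathrm d(A^*)^{-1}|\le|(A^*)^{-1}|$.

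**Scaling.** Apply Lemma 2.4 with the core $A^*$. Diagonal scaling preserves the band. Let $b$ be the unit vector of the row $\ell_1^{[1]}$. The identity block is negligible beside $A^{-1}$, so the mixed estimates in the proof of Theorem 4.5 apply unchanged. The last assertion follows from the second part of Lemma 2.7. ∎

A QS representation $\Psi$ of order $w$ writes $m_{ij}=\mathbf a_i\mathbf e_{i-1}\cdots\mathbf e_{j+1}\mathbf b_j$ for $i>j$, with generators of sizes $1\times w$, $w\times w$ and $w\times1$. It has analogous generators above the diagonal and lists the diagonal entries. Its structured MCN $\mathscr M(M(\Psi))$, in the sense of [2], allows rank-preserving relative perturbations of all these parameters.

**Corollary 5.2.** *For some fixed order $w$ and every $\eta>0$, it is NP-hard to approximate the structured MCN of the M-P inverse, or of the MNLS solution, within a factor $2^{s^{1-\eta}}$ for QS representations of order $w$ and input length $s$.*

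*Proof.* Represent the matrix of Theorem 5.1 by $\mathbf a_i=(m_{i,i-1},\dots,m_{i,i-w})$, reading out-of-range entries as zero. Let each $\mathbf e_i$ be the downward shift and let $\mathbf b_j=e_1$. Treat the upper triangle likewise.

Under relative perturbations, each nonzero entry remains a single product of at most $w+1$ parameters. One of these parameters occurs in no other entry. Hence

$$
\mathscr M(M)\le\mathscr M(M(\Psi))\le(w+1)\,\mathscr M(M),
$$

and the same holds for $(M,b)$. Theorem 5.1 gives the claim. ∎

## 6. Conclusion

The entrywise bounds of Ahmad and Khatun can exceed the true CNs by any factor. Linear programming removes this excess for rank at most two and for matrices without zero entries. At rank three, unless P = NP, every valid polynomial-time bound for the MCN is nearly as large as theirs on some almost perfectly conditioned matrices. The same holds for the CCN up to absolute constants, and for the MCN of matrices of a fixed bandwidth. We have not optimized that bandwidth, and we leave open the least QS order at which the structured MCN becomes hard to approximate.
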